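\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}

\title{Minimal Radial Sub-Gamma Envelopes:\\
A Short Proof by Cubic Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a centered infinitely divisible random vector \(X\) with finite second
moment, the radial pole \(C_X(t)\) is the least right sub-gamma scale of
\(\ip{t}{X}\) when the variance factor equals the variance. Chen and Wang
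showed that \(C_X\) is the least homogeneous denominator for such bounds. In
directions of positive variance they gave a variational formula, criteria for
the pole to be finite or zero, and, under a third-moment assumption, a lower
bound in terms of the third cumulant. We give a shorter proof of these
results. Minimality, homogeneity, and the formula follow together from one
rearrangement. The remaining assertions follow from homogeneity and one
two-sided cubic inequality for the exponential function. The canonical measure
and the Beta multiplier are needed only to match the original notation. The
same argument gives minimality, the finiteness criterion, and the third-moment
bound without infinite divisibility.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Bernstein-type tail estimates for a centered random variable \(Y\) start from
the inequality
\begin{equation}\label{eq:subgamma}
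 \log\E\e^{sY}\leq\frac{vs^2}{2(1-cs)},\qquad 0\leq s<1/c.
\end{equation}
When it holds, \(Y\) is called right sub-gamma, \(v\) is the variance factor,
and \(c\) is the scale \cite{BLM}. Once \(v\) is set equal to the variance,
one can ask for the least possible \(c\). Skorski \cite{Skorski} studied a
question of this kind for beta laws. Optimal constants in sub-Gaussian and
sub-Poisson envelopes are treated in \cite{AMN,LV}, and deviation inequalities
for infinitely divisible vectors in \cite{Houdre}.

Chen and Wang \cite{CWradial} considered the least scale \(C_X(t)\) of
\(\ip{t}{X}\), where \(X\) is centered and infinitely divisible with finite
second moment. Their main result \cite[Theorem~2.4]{CWradial} concerns
directions of positive variance. It expresses \(C_X(t)\) as a supremum,
determines when it is finite and when it is zero, and bounds it below in terms
of the third cumulant when that exists. It is accompanied by the statement
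that \(C_X\) is the least homogeneous denominator in the vector form of
\eqref{eq:subgamma} \cite[Theorem~2.8]{CWradial}.

Several proofs are available. In \cite{CWradial}, the three properties of the
pole come from three separate estimates: a bound on small and large positive
jumps, a restriction of the L\'evy measure to a slab, and an asymptotic
expansion of the cumulant. The related scalar papers
\cite{Chen,CWdirectional,CWfrontier} work instead with the moment generating
function of an auxiliary variable, built from the Kolmogorov canonical measure
and a \(\mathrm{Beta}(1,2)\) multiplier. They contain the shortest earlier
arguments known to us. These use convexity of that function for finiteness
\cite[Proposition~3.4]{CWfrontier}, monotone convergence for vanishing
\cite[Theorem~3.2]{CWdirectional}, and dominated convergence for the third
cumulant \cite[Proposition~4.4]{CWfrontier}.

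We begin with minimality. Solving the vector inequality for its denominator
shows that \(C_X\) is the least homogeneous majorant of an explicit function,
and this is already the variational formula. We then integrate one pointwise
inequality. It bounds the cubic remainder of the cumulant below by the third
cumulant and above by the positive-jump part of the cumulant itself. Together
with homogeneity, it yields all three properties. No auxiliary variable,
convexity argument, or limit under an integral sign is involved.

The elementary devices have precedents. Solving an envelope for its parameter
and taking a supremum is done in \cite{AMN,LV} and in
\cite{Chen,CWdirectional,CWfrontier,CWradial}. Treating the exponential by its
power series on the positive half-line and by a quadratic bound on the
negative half-line is the textbook route to Bernstein's inequality
\cite[Theorem~2.10]{BLM}. Essentially the pointwise bounds of
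Lemma~\ref{lem:cubic} appear in \cite[Section~5.1]{CWfrontier}, where they
supply dominating functions for a higher-order expansion. Our contribution is
to show that these bounds and homogeneity suffice for the whole theorem.

Section~\ref{sec:main} contains the complete proof.
Section~\ref{sec:consequences} recovers the geometric bounds of
\cite{CWradial} and treats laws that are not infinitely divisible.
Section~\ref{sec:discussion} comments on the scope of the argument.

\section{The minimal radial envelope and the variational formula}
\label{sec:main}

Throughout this section \(X\) is centered and infinitely divisible in
\(\R^d\), with \(\E\|X\|^2<\infty\), Gaussian covariance \(A\), and L\'evy
measure \(\nu\). Put
\[
 f(y)=\e^y-1-y\geq0,\qquad y_+=\max\{y,0\}.
\]
The only facts we quote are the standard L\'evy--Khintchine identities
\begin{align}
 K_X(t)&:=\log\E\e^{\ip{t}{X}}
 =\frac12t^\top At+\int f(\ip{t}{x})\,\nu(dx)\in[0,\infty],\label{eq:LK}\\
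 V_X(t)&:=\E\ip{t}{X}^2
 =t^\top At+\int\ip{t}{x}^2\,\nu(dx)<\infty,\label{eq:variance}
\end{align}
valid for every \(t\in\R^d\); see
\cite[Corollary~25.8, Example~25.12, Theorem~25.17]{Sato}. We use the
conventions \(1/0=\infty\), \(1/\infty=0\), \(0\cdot\infty=0\), and
\(\inf\emptyset=\infty\). The next two definitions are from \cite{CWradial}.

\begin{definition}[Radial pole]\label{def:pole}
A number \(c\in[0,\infty)\) is \emph{feasible} for \(t\) if
\[
 K_X(st)\leq\frac{V_X(t)s^2}{2(1-cs)},\qquad 0\leq s<1/c.
\]
The infimum of the feasible numbers is denoted by \(C_X(t)\).
\end{definition}

\begin{definition}[Admissible denominator]\label{def:admissible}
Call \(q:\R^d\to[0,\infty]\) \emph{admissible} if \(q(at)=aq(t)\) for all
\(a\geq0\) and \(t\in\R^d\), and
\[
 K_X(t)\leq\frac{V_X(t)}{2(1-q(t))}\qquad\text{at every \(t\) with }q(t)<1.
\]
\end{definition}

Since \(\e^{K_X(t)}=1+\E f(\ip{t}{X})\), the functions \(K_X\) and \(V_X\)
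vanish at the same points. We may therefore define \(g:\R^d\to[0,1]\) by
\[
 g(t)=\left(1-\frac{V_X(t)}{2K_X(t)}\right)_+\quad\text{if }V_X(t)>0,
 \qquad g(t)=0\quad\text{otherwise}.
\]

\begin{theorem}[Minimal radial envelope]\label{thm:minimal}
For every \(t\in\R^d\),
\begin{equation}\label{eq:majorant}
 C_X(t)=\sup_{s>0}\frac{g(st)}s.
\end{equation}
The function \(C_X\) is admissible, in particular positively homogeneous, and
\(C_X\leq q\) for every admissible \(q\).
\end{theorem}

\begin{proof}
For \(r\in[0,\infty]\),
\begin{equation}\label{eq:equivalence}
 r\geq g(t)\quad\Longleftrightarrow\quad
 r\geq1\ \text{ or }\ K_X(t)\leq\frac{V_X(t)}{2(1-r)}.
\end{equation}
Indeed, both sides are true if \(r\geq1\) or \(V_X(t)=0\). Otherwise both say
that \(1-r\leq V_X(t)/(2K_X(t))\), even when \(K_X(t)=\infty\).

Thus \(c\) is feasible exactly when \(cs\geq g(st)\) for all \(s>0\), which
gives \eqref{eq:majorant}. Likewise, the admissible functions are exactly the
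positively homogeneous majorants of \(g\). The supremum in
\eqref{eq:majorant} is such a majorant, and any other satisfies
\(q(t)=q(st)/s\geq g(st)/s\) for all \(s>0\).
\end{proof}

\begin{lemma}[Cubic comparison]\label{lem:cubic}
For \(y\in\R\) and \(0<s\leq1\),
\[
 \frac{s^3y^3}6\leq f(sy)-\frac{s^2y^2}2\leq s^3f(y_+).
\]
In particular, \(f(y)\geq y_+^3/6\) for every real \(y\).
\end{lemma}

\begin{proof}
For \(y\geq0\), the middle expression is \(\sum_{n\geq3}s^ny^n/n!\). Keep its
first term for the lower bound, and use \(s^n\leq s^3\) for the upper bound.
For \(y<0\), Taylor's theorem writes it as \(\e^\xi s^3y^3/6\) with
\(\xi<0\), so it lies between \(s^3y^3/6\) and \(0\). The last assertion
follows from the case \(s=1\) and \(f\geq0\).
\end{proof}

\begin{theorem}[Variational formula and its three properties]
\label{thm:variational}
Let \(V_X(t)>0\), and put \(M_t(s)=2K_X(st)/(V_X(t)s^2)\in(0,\infty]\) for
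\(s>0\). Then
\begin{equation}\label{eq:variational}
 C_X(t)=\max\left\{0,\ \sup_{s>0}\frac{1-M_t(s)^{-1}}s\right\},
\end{equation}
and the following hold.
\begin{enumerate}
\item \(C_X(t)\) is finite exactly when \(K_X(at)\) is finite for some
\(a>0\).
\item \(C_X(t)\) is zero exactly when \(\nu\{x:\ip{t}{x}>0\}=0\).
\item If \(\int|\ip{t}{x}|^3\,\nu(dx)<\infty\), then, with
\(\kappa_3(t)=\int\ip{t}{x}^3\,\nu(dx)\),
\[
 C_X(t)\geq\max\left\{0,\frac{\kappa_3(t)}{3V_X(t)}\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since \(g(st)=(1-M_t(s)^{-1})_+\), formula \eqref{eq:variational} is
\eqref{eq:majorant}. Write \(V=V_X(t)\) and
\[
 J(t)=\int f(\ip{t}{x}_+)\,\nu(dx)\leq K_X(t).
\]
Integrate Lemma~\ref{lem:cubic}, with \(y=\ip{t}{x}\), against \(\nu\). The
Gaussian terms in \eqref{eq:LK} and \eqref{eq:variance} cancel, and we obtain
\begin{equation}\label{eq:cubic}
 \frac{\kappa_3(t)s^3}6\leq K_X(st)-\frac{Vs^2}2\leq J(t)s^3,
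 \qquad 0<s\leq1,
\end{equation}
where the left inequality is asserted only under the hypothesis of part~3.

If \(c=\max\{1,2J(t)/V\}\) is finite, it is feasible: \(0<s<1/c\) forces
\(s<1\), and then
\[
 K_X(st)\leq\frac{Vs^2}2(1+cs)\leq\frac{Vs^2}{2(1-cs)}.
\]
Hence \(C_X(t)\leq c\) in all cases. Replacing \(t\) by \(at\) and using
homogeneity gives
\begin{equation}\label{eq:upper}
 aC_X(t)\leq\max\left\{1,\frac{2J(at)}{a^2V}\right\},\qquad a>0.
\end{equation}

\emph{Part 1.} If \(K_X(at)<\infty\), the right side of \eqref{eq:upper} is
finite. The converse is contained in Definition~\ref{def:pole}.

\emph{Part 2.} If \(\nu\{x:\ip{t}{x}>0\}=0\), then \(J(at)=0\), so
\eqref{eq:upper} gives \(C_X(t)\leq1/a\) for every \(a>0\). Conversely, if
\(C_X(t)=0\), then Lemma~\ref{lem:cubic} and the admissibility of \(C_X\) give
\[
 \frac{a^3}6\int\ip{t}{x}_+^3\,\nu(dx)\leq K_X(at)\leq\frac{a^2V}2
 \qquad\text{for every }a>0.
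\]
The integral must therefore vanish.

\emph{Part 3.} If \(c\) is feasible, \eqref{eq:cubic} gives, for all small
\(s>0\),
\[
 \frac{\kappa_3(t)s^3}6\leq\frac{Vs^2}{2(1-cs)}-\frac{Vs^2}2
 =\frac{cVs^3}{2(1-cs)}.
\]
Divide by \(s^3\) and let \(s\downarrow0\) to get \(c\geq\kappa_3(t)/(3V)\).
\end{proof}

In \cite{CWradial}, the function \(M_t\) is introduced differently. Let
\(H_t\) be the sum of \((t^\top At)\delta_0\) and the image of
\(\ip{t}{x}^2\nu(dx)\) under \(x\mapsto\ip{t}{x}\); by \eqref{eq:variance} it
has mass \(V_X(t)\). Take independent variables \(Y_t\) with law
\(H_t/V_X(t)\) and \(B\) with density \(2(1-b)\) on \((0,1)\). There \(M_t\)
is the moment generating function of \(R_t=BY_t\). The following known
calculation \cite{CWfrontier,CWradial} shows that the two definitions agree,
so Theorem~\ref{thm:variational} contains \cite[Theorem~2.4]{CWradial} in its
original form.

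\begin{proposition}[Agreement with the Beta form]\label{prop:beta}
If \(V_X(t)>0\), then \(M_t(s)=\E\e^{sR_t}\) for every \(s>0\), infinite
values included.
\end{proposition}

\begin{proof}
Taylor's formula with integral remainder reads
\(f(z)=z^2\int_0^1(1-b)\e^{bz}\,db=\frac12z^2\,\E\e^{zB}\). By \eqref{eq:LK}
and Tonelli's theorem,
\[
 K_X(st)=\frac{s^2}2\int\E\e^{syB}\,H_t(dy)
 =\frac{V_X(t)s^2}2\,\E\e^{sR_t}.\qedhere
\]
\end{proof}

\section{Geometric bounds and general laws}\label{sec:consequences}

The main proof is now complete, and we record two consequences. The first is
\cite[Theorem~3.4]{CWradial}. Its upper bound rests, as it does there, on the
classical Bernstein estimate. For \(X\) as in Section~\ref{sec:main}, let
\(D_X\) be the interior of the convex set \(\{K_X<\infty\}\), and put
\[
 p_{D_X}(t)=\inf\{a>0:t\in aD_X\},\qquad
 b_X(t)=\sup\bigl\{\ip{t}{x}:x\in\supp\nu\cup\{0\}\bigr\}.
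\]

\begin{corollary}[Domain and support bounds]\label{cor:sandwich}
If \(0\in D_X\), then \(p_{D_X}\leq C_X\leq b_X/3\) on \(\R^d\). The constant
\(1/3\) cannot be lowered.
\end{corollary}

\begin{proof}
If \(a>a'>C_X(t)\), admissibility gives \(K_X(t/a')<\infty\). The point
\(t/a\) is a convex combination, with positive weights, of \(t/a'\) and the
interior point \(0\), so it lies in \(D_X\). This proves the lower bound.

By Theorem~\ref{thm:minimal}, the upper bound follows once the homogeneous
function \(b_X/3\) is shown to be admissible. We have
\(f(y)-y^2/2\leq y_+f(y)/3\), by Lemma~\ref{lem:cubic} for \(y\leq0\) and by
\(n!\geq3(n-1)!\), \(n\geq3\), for \(y\geq0\). If \(b=b_X(t)<3\), it follows
that \((1-b/3)f(y)\leq y^2/2\) for \(y\leq b\). Then \eqref{eq:LK} and
\eqref{eq:variance} give \((1-b/3)K_X(t)\leq V_X(t)/2\), as required.

A centered Poisson variable has \(b_X(1)=1\) and \(\kappa_3(1)=V_X(1)\), so
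part~3 of Theorem~\ref{thm:variational} shows that \(C_X(1)=1/3\).
\end{proof}

The second consequence comes from integrating Lemma~\ref{lem:cubic} against
the law of \(X\) in place of a L\'evy measure. The finiteness assertion is
also implicit in the usual moment form of Bernstein's inequality
\cite[Theorem~2.10]{BLM}.

\begin{proposition}[General centered vectors]\label{prop:general}
Let \(X\) be any centered random vector with finite second moment. Then
Theorem~\ref{thm:minimal} holds. If \(V_X(t)>0\), so do formula
\eqref{eq:variational} and part~1 of Theorem~\ref{thm:variational}. If in
addition \(\E|\ip{t}{X}|^3<\infty\), then
\(C_X(t)\geq\E\ip{t}{X}^3/(3V_X(t))\).
\end{proposition}

\begin{proof}
Theorem~\ref{thm:minimal} and \eqref{eq:variational} were proved without
infinite divisibility. Put \(Y=\ip{t}{X}\) and \(V=V_X(t)\). As
\(\E f(sY)=\e^{K_X(st)}-1\), Lemma~\ref{lem:cubic} gives
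\[
 \frac{s^3\,\E Y^3}6\leq\e^{K_X(st)}-1-\frac{Vs^2}2\leq s^3\e^{K_X(t)},
 \qquad 0<s\leq1,
\]
with the left inequality asserted when \(\E|Y|^3<\infty\). Since
\(K_X\leq\e^{K_X}-1\), the right inequality in \eqref{eq:cubic} holds with
\(\e^{K_X}\) in place of \(J\). Hence so does \eqref{eq:upper}, and part~1
follows. If \(c\) is feasible, the middle expression above is at most
\(cVs^3/2+O(s^4)\) as \(s\downarrow0\), so \(\E Y^3\leq3cV\).
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof separates what is general from what depends on the L\'evy structure.
Minimality and the variational formula are two readings of
\eqref{eq:equivalence}. Finiteness and the third-cumulant bound are the two
sides of Lemma~\ref{lem:cubic}, and \eqref{eq:upper} makes finiteness
quantitative from a single value of the cumulant. In Section~\ref{sec:main},
infinite divisibility is essential only for the zero criterion and for
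Proposition~\ref{prop:beta}. For a symmetric random sign, for example,
\(M_1(s)=2s^{-2}\log\cosh s=1-s^2/6+O(s^4)\) is not convex. It is therefore
not a moment generating function, although Proposition~\ref{prop:general}
still applies.

The variable \(R_t\) remains useful for other questions, such as recovering
the law from its directional remainders \cite{CWradial} and characterizing
equality in the third-cumulant bound for spectrally positive laws
\cite{Chen}. We have not revisited those results, nor the transformation
rules, regularity results, and examples in \cite{CWradial}.

\end{document}
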